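\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathsf{nn}}
\newcommand{\lk}{\mathsf{link}}
\newcommand{\ALGO}{\textsf{AGP-UCB}}

\title{No-Regret Personalized Optimization under Persistent Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller must maximize the sum of a known time-varying function and a user's unknown utility, drawn from a Gaussian process. It receives noisy feedback and can afford a fixed number of solver steps per round. Simonetto, Dall'Anese, Monteil and Bernstein bounded the regret of their algorithm for this problem by a learning term $O(\sqrt{T\gamma_T\log T})$, with $\gamma_T$ the information gain, plus a tracking term that is linear in $T$ when the changes persist. We improve both terms. For the unmodified algorithm, the changes enter only through the squares of the gradient increments. If the solver starts from a suitably chosen past decision, the tracking term becomes the sum of squared distances from each known function to its nearest predecessor. This sum is $o(T)$ for every uniformly smooth sequence, and it is bounded for a bounded one-parameter family. For Mat\'ern kernels of smoothness $\nu>2$ in dimension $d$, a smaller exploration bonus lowers the exponent of the learning term from $\frac{\nu+d}{2\nu+d}$ to $\frac{2\nu-2+d}{4\nu-4+d}$. Two lower bounds show that each new term is optimal up to logarithmic factors.
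\end{abstract}

\section{Introduction}

A vehicle platoon, a heating system and a charging station all pursue an engineering objective that moves with traffic, weather or prices. They also serve people, whose preferences are not known in advance and must be inferred from their reactions. Decisions are due in real time, so the controller can rarely finish one optimization problem before the next arrives.

Simonetto, Dall'Anese, Monteil and Bernstein~\cite{source} modeled this situation by the objectives $V_n+U$. Here $V_n$ is known and changes with the round $n$, while $U$ is a fixed sample of a Gaussian process (GP). In each round their algorithm \ALGO\ applies a few solver steps to an upper confidence bound, starting from the last decision. If these steps contract the optimality gap by a factor $\eta<1$, their main theorem gives, with high probability,
\begin{equation}\label{eq:old}
R_T=O\big(\sqrt{T\gamma_T\log T}\big)+O\Big(\sum_{n=2}^T\Delta_n\Big),
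\qquad \Delta_n=\max_x|V_n(x)-V_{n-1}(x)|.
\end{equation}
Here $R_T$ is the regret against the moving optimum and $\gamma_T$ is the maximum information gain. The second term is linear in $T$ when the changes persist. They left open whether a more elaborate method can have sublinear regret in that case.

This paper answers that question and determines the optimal size of both terms, up to logarithms. The contributions are the following.

\smallskip
\noindent$\bullet$ For \ALGO\ itself, we replace $\sum_n\Delta_n$ by $P_T=\sum_n\|\nabla V_n-\nabla V_{n-1}\|_\infty^2$. This is never of larger order, and it is quadratic rather than linear in the sampling period. No curvature of $V_n+U$ is assumed.

\noindent$\bullet$ We give a rule for choosing the solver's starting point among past decisions. With the same number of solver steps, it replaces $P_T$ by
\[
Q_T=\sum_{n=2}^T\min_{m<n}\|\nabla V_n-\nabla V_m\|_\infty^2 .
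\]
Under the smoothness assumptions of~\cite{source}, $Q_T=o(T)$ however fast $V_n$ moves. In the platooning example of~\cite{source}, $Q_T=O(1)$.

\noindent$\bullet$ For Mat\'ern kernels with $\nu>2$, the first term of~\eqref{eq:old} is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms~\cite{vakili}. By removing the fine-scale uncertainty from the exploration bonus we obtain
\begin{equation}\label{eq:new}
R_T=O\big(T^{\alpha}\log T+Q_T\big),\qquad
\alpha:=\frac{2\nu-2+d}{4\nu-4+d}<\frac{\nu+d}{2\nu+d}.
\end{equation}

\noindent$\bullet$ We prove a lower bound of order $T^\alpha/\log T$ for all policies. We also prove one of order $Q_T/\log T$, for any prescribed distances between rounds, for policies that evaluate $V_n$ and its gradient a bounded number of times per round.

\smallskip
The model of~\cite{source} has been extended to networks, with shape-constrained or parametric convex models of the users~\cite{ospina,notarnicola}. Its learning term comes from the analysis of GP-UCB~\cite{srinivas}, which also covers contextual problems~\cite{krause}. For a static objective that analysis has since been improved to $\sqrt T$ up to logarithms, by showing that the queries concentrate near the maximizer~\cite{scarlett,iwazaki,takeno,zheng}. Our lower bound shows that this rate is unattainable for Mat\'ern kernels once $V_n$ moves. Inexact maximization for a static objective is studied in~\cite{kim}. In~\cite{bogunovic,mandl} the unknown function itself drifts, and linear regret is then unavoidable.

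Several of our tools have precedents. Squared variation bounds are known in online optimization under strong convexity and related conditions~\cite{zhang}. We draw the necessary curvature from the prior instead, using the smoothing principle behind perturbed-leader algorithms~\cite{abernethy,suggala}. Zheng~\cite{zheng} also controls the near-optimal set of a GP in expectation. For $d=1$, the exponent $\alpha$ appears in the work of Fan et al.~\cite{fan} on contextual pricing with a H\"older smooth demand curve. There too it arises because the loss is quadratic near the optimum. They assume strong unimodality, whereas we allow multimodal objectives, boundary optima, any dimension and inexact optimization.

Reusing several past solutions is also an established idea. It has been analyzed for running time~\cite{blum}, for nearest-neighbor lookup in a table of solved instances~\cite{pan}, and with one iterate per context bin or regime~\cite{li,rasp}. Our table is built online, from inexact decisions computed with an inaccurate utility. The difficulty is to keep their errors from multiplying when they are reused.

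\smallskip
\noindent{\bf Organization.} Section~\ref{sec:form} describes the problem and the algorithm. Section~\ref{sec:rb} states the upper and lower bounds, and Section~\ref{sec:plat} applies them to platooning. The appendices contain the proofs.

\section{Formulation and Approach}\label{sec:form}

Let $D\subseteq[0,r]^d$ be compact and convex with nonempty interior, and let $\|\cdot\|$ be the Euclidean norm. In round $n$ the controller chooses $x_n\in D$ for the problem
\[
\mathsf P_n:\qquad \max_{x\in D}\ f_n(x):=V_n(x)+U(x).
\]
The sequence $(V_n)$ is deterministic, and $V_n$ becomes available in round $n$. The utility $U$ is a centered GP on $[0,r]^d$ with known kernel $k$, where $k(x,x)\le1$. The user returns $y_n=U(x_n)+\varepsilon_n$, with independent $N(0,\sigma^2)$ noise and $\sigma>0$. As in the analysis of~\cite{source}, feedback arrives in every round. We write $\mu_n$ and $k_n$ for the posterior mean and covariance after $n$ rounds, and $\sigma_n^2(x)=k_n(x,x)$.

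Rounds are compared through a deterministic pseudometric $\rho(m,n)$ that bounds
\[
\rho^\circ(m,n):=\max_{x\in D}\|\nabla V_m(x)-\nabla V_n(x)\| .
\]
We study the following scheme.

\medskip
\hrule\smallskip
\noindent\textbf{\ALGO\ with a general warm start and bonus}
\smallskip\hrule\smallskip
\noindent Fix $z_1\in D$. In round $n=1,2,\dots$:

\noindent{\bf[S0]} If $n\ge2$, select a past round $\pi(n)<n$ and set $z_n=x_{\pi(n)}$.

\noindent{\bf[S1]} Form $\hat U_n=\mu_{n-1}+\sqrt{\beta_n}\,q_n$ and $\varphi_n=V_n+\hat U_n$.

\noindent{\bf[S2]} Apply $N_s$ solver steps to $\max_D\varphi_n$, starting at $z_n$. Implement the result $x_n$.

\noindent{\bf[S3]} Observe $y_n$ and update the posterior.
\smallskip\hrule

\subsection{Description of the algorithm}

\emph{The bonus.} The \emph{full bonus} is $q_n=\sigma_{n-1}$. The \emph{coarse bonus} uses a deterministic finite set $Z_n\subset[0,r]^d$ and is given by
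\[
q_n(x)^2=k_{n-1}(x,Z_n)\,k_{n-1}(Z_n,Z_n)^{\dagger}\,k_{n-1}(Z_n,x),
\]
where $\dagger$ is the pseudoinverse. This is the part of $\sigma_{n-1}^2(x)$ that would disappear if $U$ were revealed on $Z_n$. The points of $Z_n$ resemble the inducing points of sparse regression~\cite{quinonero}. They need not be queried, and the posterior mean stays exact.

\emph{The warm start.} The \emph{last-iterate rule} is $\pi(n)=n-1$. Together with the full bonus it gives the algorithm of~\cite{source}.

For the \emph{memory rule}, let $\eta$ be the contraction factor of the solver, put $\lambda=(1+\eta)/2$, and let $K$ be the least positive integer with $4K\lambda^K\le1$. The rule sorts the rounds into blocks of at most $K$ members, not necessarily consecutive. Round $1$ opens a block. For $n\ge2$:
\begin{enumerate}
\item Let $\nn(n)$ be the first $m<n$ that minimizes $\rho(m,n)$.
\item Let $\lk(n)$ be the latest round $i$ with $2\le i<n$ and $\nn(i)=\nn(n)$. If there is none, let $\lk(n)=\nn(n)$.
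\item Let $\pi(n)$ be the latest member of the block that contains $\lk(n)$. Round $n$ joins this block if it has fewer than $K$ members. Otherwise round $n$ opens a new block.
\end{enumerate}
Simply taking $\pi=\nn$ could copy one poor decision into many later rounds. Step~2, the classical first-child, next-sibling encoding of a tree, limits the branching. Step~3 refines a decision $K$ times before allowing it to be copied.

\begin{remark}
Only the memory rule needs to know $\rho$. It stores the past decisions and makes one nearest-neighbor search per round. Computing $\rho^\circ$ for arbitrary functions can be expensive. The intended case is $V_n=V(\cdot\,;\vartheta_n)$, with $\nabla_xV$ Lipschitz in a measured parameter $\vartheta_n$ such as a price or a set point. A multiple of $\|\vartheta_m-\vartheta_n\|$ then serves as $\rho$.
\end{remark}

\section{Regret Bounds}\label{sec:rb}

The maximum information gain is
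\[
\gamma_T=\max_{x_1,\dots,x_T\in D}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j\le T}\big).
\]
Two quantities describe a bonus. The first is $\Gamma_T=\sup_{x_1,\dots,x_T}\sum_{n\le T}q_n(x_n)^2$, which is deterministic because $q_n$ depends only on the query locations. The second measures the uncertainty that the bonus ignores. For the full bonus put $u_n=0$. For the coarse bonus, let $u_n$ be the least nonnegative constant with
\[
\Var\big(U(x)-U(x')\,\big|\,U(Z_n)\big)\le u_n^2\|x-x'\|^2\qquad\text{for all }x,x'\in D.
\]

\subsection{Main result}

\begin{assumption}\label{as:V}
Each $V_n$ is concave on $D$ and has an $L$-Lipschitz gradient with $\|\nabla V_n\|\le D_g$.
\end{assumption}

\begin{assumption}\label{as:U}
The paths of $U$ are $C^1$. There are $a\ge1$ and $b\ge1/r$ such that
$\Pr\{\sup_D|\partial_jU|>M\}\le ae^{-(M/b)^2}$ for all $M>0$ and $j\le d$.
\end{assumption}

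\begin{assumption}\label{as:rho}
The pseudometric $\rho$ satisfies $\rho\ge\rho^\circ$.
\end{assumption}

\begin{assumption}\label{as:solver}
There is $\eta\in[0,1)$ such that, in every round,
$\max_D\varphi_n-\varphi_n(x_n)\le\eta\,(\max_D\varphi_n-\varphi_n(z_n))$.
\end{assumption}

\begin{assumption}\label{as:nd}
For $x\ne x'$ in $D$, $\Var(U(x)-U(x'))>0$. For $x\in D$, the covariance of $\nabla U(x)$ is nonsingular.
\end{assumption}

Assumptions~\ref{as:V} and~\ref{as:U} are taken from~\cite{source}; the constants $a$ and $b$ can always be enlarged. Assumption~\ref{as:rho} does not restrict the sequence $(V_n)$. Assumption~\ref{as:solver} is the solver hypothesis of~\cite{source}, applied to the surrogate and starting point in use. It holds for projected gradient steps when $-\varphi_n$ is smooth and satisfies a proximal Polyak--\L ojasiewicz inequality, uniformly in $n$~\cite{karimi,source}. It is a strong hypothesis for a nonconcave surrogate, and Section~\ref{sec:prox} gives a case where it can be dropped.

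Assumption~\ref{as:nd} takes the place of the series expansion hypothesis of~\cite{source}. Given Assumption~\ref{as:U}, it holds for every nonzero stationary kernel with a spectral density. Squared exponential kernels and Mat\'ern kernels with $\nu>2$ satisfy both assumptions and have $C^2$ paths~\cite{srinivas,dacosta}.

Let $r_n=\max_Df_n-f_n(x_n)$ and $R_T=\sum_{n\le T}r_n$. With $\rho_n=\min_{m<n}\rho(m,n)$, set
\[
P_T=\sum_{n=2}^T\rho(n-1,n)^2,\qquad Q_T=\sum_{n=2}^T\rho_n^2 .
\]

\begin{theorem}[Regret bound]\label{th:main}
Let Assumptions~\ref{as:V}--\ref{as:nd} hold. For $\delta\in(0,1)$, take
\[
\beta_n=2\log\frac{2\pi^2n^2}{3\delta}+2d\log\Big(dn^2br\sqrt{\log(4da/\delta)}\Big).
\]
Let $S_T=P_T$ for the last-iterate rule and $S_T=Q_T$ for the memory rule, and put $E_T=S_T+\sum_{n\le T}\beta_nu_n^2$. For each $T$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
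R_T\le C\Big(\sqrt{\beta_T(1+T\Gamma_T)}+\min\big\{E_T/\delta,\ \sqrt{TE_T}\big\}\Big).
\end{equation}
The constant $C$ depends only on $k,D,r,a,b,D_g$ and $\eta$. With probability at least $1-\delta$, the bound with $\sqrt{TE_T}$ in place of the minimum holds for all $T$ simultaneously.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{ap:main}.

\smallskip
The parameter $\beta_n$ is the one used in~\cite{source}. The proof rests on one fact: adding a $t$-Lipschitz error to $V_n+U$ costs only $O(t^2)$ on average over the prior. The change in $V_n$ since the warm start is such an error. The uncertainty omitted from the coarse bonus acts like one too. This is why both appear squared in $E_T$.

\begin{theorem}[Rates]\label{th:rates}
In the setting of Theorem~\ref{th:main}, fix $\delta$. For each $T\ge2$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
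\item[(a)] With the full bonus, $R_T=O(\sqrt{T\gamma_T\log T}+S_T)$. For a squared exponential kernel this is $O(\sqrt{T(\log T)^{d+2}}+S_T)$.
\item[(b)] Let $k$ be a Mat\'ern kernel with $\nu>2$. For $2^j\le n<2^{j+1}$, let $Z_n$ be the uniform grid on $[0,r]^d$ with $\lceil\nu\rceil+\lceil2^{j/(4\nu-4+d)}\rceil$ intervals per side. With the coarse bonus, $R_T=O(T^\alpha\log T+S_T)$, where $\alpha$ is defined in~\eqref{eq:new}.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{ap:main}.

\smallskip
These are improvements in order, not in constants. The coefficient of our learning term depends on $\eta$, unlike the one stated in~\cite{source}, and the squared terms carry a factor $1/\delta$. For the unmodified algorithm, the proof shows that $\sum_{n=2}^T\Delta_n$ may be added as a third entry of the minimum in~\eqref{eq:main}.

\subsection{Example: one proximal gradient step per round}\label{sec:prox}

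Suppose that [S2] consists of the single step
\begin{equation}\label{eq:prox}
x_n\in\operatorname*{arg\,max}_{x\in D}\Big\{\nabla V_n(z_n)^{\mathsf T}(x-z_n)-\frac L2\|x-z_n\|^2+\hat U_n(x)\Big\}.
\end{equation}
This step evaluates one gradient of $V_n$. It still requires a global maximization involving the GP model, so it suits problems in which $V_n$ is the expensive part. Let $\mathcal C_\kappa$ be the event that all the true objectives $f_n$ are $\kappa$-strongly concave.

\begin{corollary}\label{cor:prox}
Let $0<\kappa\le L$ and $\eta=1-\kappa/(4L)$. Use~\eqref{eq:prox} and omit Assumption~\ref{as:solver}. For each bound in Theorems~\ref{th:main} and~\ref{th:rates}, the probability that $\mathcal C_\kappa$ occurs and the bound fails is at most $\delta$. The constants may now also depend on $L$.
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{ap:prox}.

\subsection{Persistent changes}

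\begin{theorem}[Size of the tracking term]\label{th:pers}
Let Assumption~\ref{as:V} hold.
\begin{enumerate}
\item[(a)] For $\rho=\rho^\circ$, we have $Q_T\le P_T\le C\sum_{n=2}^T\Delta_n$, with $C$ depending only on $D,L,D_g$.
\item[(b)] For $\rho=\rho^\circ$, we have $Q_T=o(T)$. Hence, under the assumptions of Theorem~\ref{th:main} and if $\gamma_T\log T=o(T)$, the memory rule with the full bonus has $R_T/T\to0$ with probability at least $1-\delta$.
\item[(c)] Suppose $\rho(m,n)=\|\vartheta_m-\vartheta_n\|$ for a bounded sequence $(\vartheta_n)$ in $\R^p$. Then $Q_T$ is $O(1)$ for $p=1$, $O(\log T)$ for $p=2$, and $O(T^{1-2/p})$ for $p\ge3$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{ap:pers}.

\smallskip
Part (b) answers the question left open in~\cite{source}, whose no-regret result requires $\Delta_n\to0$. Here the sequence need not be slow, periodic or predictable. By part (c), with at most four parameters the tracking term is $O(\sqrt T)$ and is absorbed by the learning term.

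\subsection{Lower bounds}

In this subsection $D=[0,1]^d$, and policies may be randomized. All instances satisfy Assumption~\ref{as:V} with $L=2$ and $D_g=\sqrt d$.

The first bound uses the black-box model of~\cite{nemirovski}. A policy has \emph{budget} $N_s$ if, before choosing $x_n$, it accesses $V_n$ only through $N_s$ adaptive evaluations of its value and gradient. It has no access to future functions. It may know $\rho$, all earlier functions $V_m$, and even $U$.

\begin{theorem}[Tracking]\label{th:lowQ}
Let $U$ have $C^2$ paths. There is $c=c(k,d,N_s)>0$ with the following property. For every $T\ge2$, every pseudometric $\rho\le1$ on $\{1,\dots,T\}$ and every policy with budget $N_s$, there are $V_1,\dots,V_T$ satisfying Assumption~\ref{as:rho} such that, with probability at least $c$, the event $\mathcal C_{1/2}$ occurs and
\[
R_T\ \ge\ c\,\max_{s>0}\ s^2\,\#\{2\le n\le T:\rho_n\ge s\}\ \ge\ \frac{c\,Q_T}{1+\log T}.
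\]
\end{theorem}

\begin{theorem}[Learning]\label{th:lowT}
Let $k$ be a Mat\'ern kernel with $\nu>2$. There is $c=c(k,d,\sigma)>0$ such that, for every large $T$, some sequence of quadratics $V_1,\dots,V_T$ has the following property. For every policy, with probability at least $c$, the event $\mathcal C_{1/2}$ occurs and
\[
R_T\ge c\,T^\alpha/\log T .
\]
The policy may know the whole sequence in advance and have unlimited computation. The sequence has $P_T=O(T^{2\alpha-1})=o(T^\alpha/\log T)$ for $\rho=\rho^\circ$.
\end{theorem}
\noindent\emph{Proofs.} See Appendix~\ref{ap:low}.

\smallskip
The algorithm of Corollary~\ref{cor:prox} has budget $1$ and attains~\eqref{eq:new} on $\mathcal C_{1/2}$. The upper and lower bounds therefore concern the same model. For small fixed $\delta$, neither term of~\eqref{eq:new} can be lowered by more than logarithmic factors.

\section{Application to vehicle platooning}\label{sec:plat}

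In the example of~\cite{source}, $x$ lists the gaps between vehicles and $V_n(x)=-\frac12(x-\bar x_n)^{\mathsf T}H(x-\bar x_n)$, with $H$ positive definite. Every entry of $\bar x_n$ equals $0.33+0.25\sin(\pi\omega nh)$, where $h$ is the sampling period. Thus
\[
\rho^\circ(m,n)=\tfrac14\|H\one\|\,|\sin(\pi\omega mh)-\sin(\pi\omega nh)|,
\]
which is the case $p=1$ of Theorem~\ref{th:pers}(c). The tracking term in~\eqref{eq:old} is $O(\omega hT)$. Theorem~\ref{th:rates}(a) reduces it to $O(\omega^2h^2T)$ for the same algorithm, and to $O(1)$ with the memory rule, uniformly in $\omega$. Under a squared exponential prior, the total regret is then $O(\sqrt{T(\log T)^{d+2}})$ at every frequency. This compares guarantees; we report no simulations.

\section{Conclusions}

A fixed number of solver steps per round does not force linear regret in personalized optimization. Its cost is set by the distance from each engineering function to the nearest earlier one. For Mat\'ern priors, the optimal cost of learning lies strictly between the static rate and the information gain bound. We have not closed the logarithmic gaps, optimized the dependence on $\delta$ and $\eta$, or decided whether the full bonus also attains the exponent $\alpha$.

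\appendix

\section{Proof of Theorems~\ref{th:main} and~\ref{th:rates}}\label{ap:main}

\subsection{Preliminaries}

Constants $C$ and $c$ may change from line to line. We regard $U$ as a Gaussian element of $C^1([0,r]^d)$, or of $C^2([0,r]^d)$ when its paths are $C^2$. Its reproducing kernel Hilbert space $\cH$ lies in this path space. We use three standard facts~\cite{bogachev}.
\begin{enumerate}
\item[(G1)] Every continuous linear functional $\ell$ has $\Var\ell(U)=\sup\{\ell(\psi)^2:\|\psi\|_\cH\le1\}$.
\item[(G2)] Each $\psi\in\cH$ defines a variable $\langle U,\psi\rangle\sim N(0,\|\psi\|_\cH^2)$. If $\|\psi\|_\cH=1$, this variable is independent of $U-\langle U,\psi\rangle\psi$. For every $\psi\in\cH$ and measurable $F\ge0$,
\[
\E F(U)=\E\big[F(U+\psi)\exp(-\langle U,\psi\rangle-\tfrac12\|\psi\|_\cH^2)\big].
\]
\item[(G3)] Every ball around $0$ in the path space has positive probability.
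\end{enumerate}

Let $s_n(x,x')$ be the posterior standard deviation of $U(x)-U(x')$ at the start of round $n$.

\begin{lemma}[The bonus]\label{lem:bonus}
For every sequence of queries:
\begin{enumerate}
\item[(a)] $s_n(x,x')\le q_n(x)+q_n(x')+u_n\|x-x'\|$.
\item[(b)] For the full bonus, $\sum_{n\le T}q_n(x_n)^2\le2(1+\sigma^2)\gamma_T$.
\item[(c)] For the coarse bonus and any finite $Z$,
$\sum_{n\le T:\,Z_n=Z}q_n(x_n)^2\le(1+\sigma^2)|Z|\log(1+T/\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All these quantities depend only on the query locations. We may therefore treat the locations as fixed, so that all variables are jointly Gaussian. Write $Y=(y_1,\dots,y_{n-1})$.

(a) For the full bonus this is the triangle inequality in $L^2$. For the coarse bonus, put $\zeta=U(Z_n)$ and split
\[
U(x)-\E[U(x)|Y]=\big(\E[U(x)|Y,\zeta]-\E[U(x)|Y]\big)+\big(U(x)-\E[U(x)|Y,\zeta]\big).
\]
The first part has $L^2$ norm $q_n(x)$. The difference of the second parts at $x$ and $x'$ has variance $\Var(U(x)-U(x')|Y,\zeta)\le u_n^2\|x-x'\|^2$. Apply the triangle inequality.

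(c) Put $\zeta=U(Z)$. If $Z_n=Z$, then $-\log(1-t)\ge t$ bounds the conditional mutual information:
\[
I(\zeta;y_n|Y)=-\frac12\log\Big(1-\frac{q_n(x_n)^2}{\sigma^2+\sigma_{n-1}^2(x_n)}\Big)\ge\frac{q_n(x_n)^2}{2(1+\sigma^2)} .
\]
By the chain rule, the sum in (c) is at most $2(1+\sigma^2)I(\zeta;y_1,\dots,y_T)$. Let $\Sigma_1$ be the covariance matrix of $(\E[U(x_i)|\zeta])_{i\le T}$, and let $\Sigma_2\succeq\sigma^2I$ be the covariance of $(y_i)_{i\le T}$ given $\zeta$. The information equals $\frac12\log\det(I+\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2})$. Since $\Sigma_1$ has rank at most $|Z|$ and trace at most $T$, this is at most $\frac12|Z|\log(1+T/\sigma^2)$.

(b) Use the same chain rule with $\zeta=(U(x_i))_{i\le T}$, as in~\cite{srinivas}. The total information is then at most $\gamma_T$.
\end{proof}

Let $g_n(x)=\max_Df_n-f_n(x)$, so that $r_n=g_n(x_n)$, and let $x_n^*$ maximize $f_n$. For $t\ge0$ define
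\[
\Psi_n(t)=\max_{x,x'\in D}\big\{t\|x-x'\|-g_n(x)-g_n(x')\big\}.
\]
Then $0\le\Psi_n(t)\le t\operatorname{diam}D$, and
\begin{equation}\label{eq:growth}
t\|x-x'\|\le g_n(x)+g_n(x')+\Psi_n(t)\qquad\text{for all }x,x'\in D.
\end{equation}

\begin{lemma}[Curvature from the prior]\label{lem:curv}
There is $C_0$, depending only on $k$ and $D$, such that $\E\Psi_n(t)\le C_0t^2$ for all $n$ and $t\ge0$.
\end{lemma}

\begin{proof}
Consider the compact set of triples $(x,x',v)$ with $x,x'\in D$, $\|v\|=1$ and $x'-x=\|x'-x\|v\}$. Associate with each triple the functional
\[
\ell(\psi)=\int_0^1v^{\mathsf T}\nabla\psi\big(x+s(x'-x)\big)\,ds .
\]
It is a difference quotient if $x\ne x'$ and a directional derivative otherwise. By Assumption~\ref{as:nd} and (G1), some unit vector $\psi\in\cH$ has $\ell(\psi)\ne0$. For fixed $\psi$, the value $\ell(\psi)$ is continuous in the triple. By compactness, there are unit vectors $\psi_1,\dots,\psi_J\in\cH$ and $\Lambda<\infty$ such that
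\[
\|x-x'\|\le\Lambda\max_{j\le J}|\psi_j(x)-\psi_j(x')|\qquad\text{for all }x,x'\in D.
\]
Put $s=\Lambda t$ and $M_j(w)=\max_D(f_n+w\psi_j)$. Using the symmetry between $x$ and $x'$ and maximizing over them separately gives
\[
\Psi_n(t)\le\sum_{j\le J}\big[M_j(s)+M_j(-s)-2M_j(0)\big],
\]
where every summand is nonnegative by convexity.

Fix $j$. By (G2), write $U=\xi\psi_j+U'$, with $\xi$ standard normal and independent of $U'$. Given $U'$, the function $m(w)=\max_D(V_n+U'+w\psi_j)$ is convex. It is $1$-Lipschitz because $|\psi_j(x)|^2\le k(x,x)\le1$. Hence $m''$ is a nonnegative measure of mass at most $2$. The second difference $m(w+s)+m(w-s)-2m(w)$ is the convolution of $m''$ with $(s-|\cdot|)_+$, so its integral over $w\in\R$ is at most $2s^2$. The $j$th summand is this second difference at $w=\xi$, and the density of $\xi$ is below $1/2$. Its expectation is therefore at most $s^2$. Take $C_0=J\Lambda^2$.
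\end{proof}

We discretize as in~\cite{srinivas}. Put $M=b\sqrt{\log(4da/\delta)}\ge b$ and $\tau_n=dn^2rM\ge1$. Cut $[0,r]^d$ into $\lfloor\tau_n\rfloor^d$ equal cubes, and let $D_n$ contain one point of $D$ from each cube that meets $D$. Every $x\in D$ has a point $[x]_n\in D_n$ with $\|x-[x]_n\|_1\le2/(Mn^2)$.

\begin{lemma}[Comparison with a test point]\label{lem:conf}
There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which $r_1\le C\sqrt{\beta_1}$, $g_n([x]_n)\le g_n(x)+C/n^2$ for all $n$ and $x$, and
\begin{equation}\label{eq:cmp}
r_n\le g_n(w)+\varphi_n(w)-\varphi_n(x_n)+2\sqrt{\beta_n}\,q_n(x_n)+\sqrt{\beta_n}\,u_n\|w-x_n\|
\end{equation}
for all $n$ and all $w\in D_n\cup\{z_n\}$.
\end{lemma}

\begin{proof}
With probability at least $1-\delta/4$, all partial derivatives of $U$ are bounded by $M$ on $D$. Each $f_n$ is then $(M+D_g)$-Lipschitz for $\|\cdot\|_1$. Since $b\le M\le C\sqrt{\beta_1}$, the first two claims follow.

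Condition on the past and on any randomness of the solver. The points $x_n$ and $z_n$ are then fixed, and $U$ has its posterior law. For each $w\in D_n\cup\{z_n\}$, the inequality
\[
(U-\mu_{n-1})(w)-(U-\mu_{n-1})(x_n)\le\sqrt{\beta_n}\,s_n(w,x_n)
\]
fails with probability at most $\frac12e^{-\beta_n/2}$. There are at most $2\tau_n^d$ such points, and $\sum_n\tau_n^de^{-\beta_n/2}=\delta/4$. When all these inequalities hold, Lemma~\ref{lem:bonus}(a) gives
\[
f_n(w)-f_n(x_n)\le(V_n+\mu_{n-1})(w)-(V_n+\mu_{n-1})(x_n)
+\sqrt{\beta_n}\big(q_n(w)+q_n(x_n)+u_n\|w-x_n\|\big).
\]
The left side equals $r_n-g_n(w)$, so this is~\eqref{eq:cmp}.
\end{proof}

\begin{lemma}[The memory rule]\label{lem:mem}
The memory rule has the following properties for every $T$.
\begin{enumerate}
\item[(a)] $\sum_{n=2}^T\rho(\pi(n),n)^2\le12K^2Q_T$.
\item[(b)] If $c_n\ge0$, $r_1\le c_1$ and $r_n\le\lambda r_{\pi(n)}+c_n$ for $n\ge2$, then
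$\sum_{n\le T}r_n\le\frac{4K+1}{1-\lambda}\sum_{n\le T}c_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
A round $m$ equals $\lk(n)$ for at most two rounds $n$. These are the first $n$ with $\nn(n)=m$, and the first $n>m$ with $\nn(n)=\nn(m)$. So at most $2K$ rounds have their link in any given block.

(a) Put $e_1=0$ and $e_n=\rho(\lk(n),n)$. In the first case above $e_n=\rho_n$, and in the second $e_n\le\rho_n+\rho_m$. Each $m$ occurs in the second case at most once. Hence $\sum_{n\le T}e_n^2\le4Q_T$.

Every member of a block except the first has its link in that block, so blocks are connected by links. Let $\mathcal B_n$ be the block of $\lk(n)$, as it stands after round $T$. It contains $\pi(n)$. A path of at most $K-1$ links inside $\mathcal B_n$ joins $\pi(n)$ to $\lk(n)$. By the triangle and Cauchy--Schwarz inequalities,
\[
\rho(\pi(n),n)^2\le K\Big(e_n^2+\sum_{i\in\mathcal B_n}e_i^2\Big).
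\]
Each block occurs as $\mathcal B_n$ at most $2K$ times. The sum over $n$ is thus at most $K(1+2K)\cdot4Q_T\le12K^2Q_T$.

(b) Consider the tree on $\{1,\dots,T\}$ in which $\pi(n)$ is the parent of $n$. Let $A_m$ be the sum of $\lambda^{\operatorname{dist}(m,n)}$ over the descendants $n$ of $m$, including $m$. Unrolling the recursion gives $\sum_nr_n\le\sum_mA_mc_m$.

For $j<K$, the $j$th member of a block has at most one child, the next member. The $K$th member has at most $2K$ children, and each of them opens a block. Let $A^*$ be the largest $A_m$ among rounds that open a block. Then
\[
A^*\le\frac1{1-\lambda}+2K\lambda^KA^*\le\frac1{1-\lambda}+\frac{A^*}2 ,
\]
so $A^*\le2/(1-\lambda)$. For any $m$, it follows that $A_m\le\frac1{1-\lambda}+2KA^*\le\frac{4K+1}{1-\lambda}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

We derive a recursion for the true regret. This avoids the estimate of the changes in $\hat U_n$ that is needed in~\cite{source}. Work on $\mathcal E$, and for $n\ge2$ put
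\[
\theta=\frac{1-\eta}8,\qquad
t_n=\frac{\sqrt{\beta_n}\,u_n+\rho(\pi(n),n)}{\theta},\qquad \Psi_n=\Psi_n(t_n).
\]
The numbers $t_n$ are deterministic.

\emph{The solver step.} By~\eqref{eq:growth}, the last term of~\eqref{eq:cmp} is at most $\theta(g_n(w)+r_n+\Psi_n)$. Hence, for $w\in D_n\cup\{z_n\}$,
\begin{equation}\label{eq:test}
(1-\theta)r_n\le(1+\theta)g_n(w)+\varphi_n(w)-\varphi_n(x_n)+2\sqrt{\beta_n}\,q_n(x_n)+\theta\Psi_n .
\end{equation}
Assumption~\ref{as:solver} implies $\varphi_n(x_n)\ge(1-\eta)\varphi_n([x_n^*]_n)+\eta\varphi_n(z_n)$. Averaging~\eqref{eq:test} over $w=[x_n^*]_n$ and $w=z_n$ with weights $1-\eta$ and $\eta$ therefore gives
\begin{equation}\label{eq:step}
(1-\theta)r_n\le(1+\theta)\eta\,g_n(z_n)+2\sqrt{\beta_n}\,q_n(x_n)+\theta\Psi_n+C/n^2 .
\end{equation}

\emph{The warm start.} Let $m=\pi(n)$, so that $z_n=x_m$. The function $f_n-f_m=V_n-V_m$ is $\rho(m,n)$-Lipschitz. Using~\eqref{eq:growth} again,
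\[
g_n(z_n)\le f_m(x_n^*)-f_m(x_m)+\rho(m,n)\|x_n^*-z_n\|\le r_m+\theta\big(g_n(z_n)+\Psi_n\big).
\]
Thus $(1-\theta)g_n(z_n)\le r_m+\theta\Psi_n$. Moreover,
\[
\frac{(1+\theta)\eta}{(1-\theta)^2}\le\frac{1-8\theta}{1-3\theta}\le1-4\theta=\lambda .
\]
Substituting in~\eqref{eq:step} yields
\[
r_n\le\lambda r_{\pi(n)}+C\big(\sqrt{\beta_n}\,q_n(x_n)+\Psi_n+n^{-2}\big).
\]

\emph{Summation.} Use a geometric series for the last-iterate rule, and Lemma~\ref{lem:mem}(b) for the memory rule. With the Cauchy--Schwarz inequality we obtain, on $\mathcal E$ and for all $T$,
\[
R_T\le C\Big(\sqrt{\beta_1}+\sqrt{T\beta_T\Gamma_T}+\sum_{n=2}^T\Psi_n\Big).
\]
By the definition of $P_T$ or by Lemma~\ref{lem:mem}(a), $\sum_{n=2}^Tt_n^2\le CE_T$. So $\sum_n\Psi_n\le\operatorname{diam}(D)\sum_nt_n\le C\sqrt{TE_T}$ always holds. Also, Lemma~\ref{lem:curv} and Markov's inequality give $\sum_n\Psi_n\le CE_T/\delta$ with probability at least $1-\delta/2$. This proves the theorem. \qed

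\smallskip
For the unmodified algorithm $u_n=0$, and we may average~\eqref{eq:cmp} directly. Since $g_n(x_{n-1})\le r_{n-1}+2\Delta_n$, this gives
\[
r_n\le\eta r_{n-1}+2\eta\Delta_n+2\sqrt{\beta_n}\,\sigma_{n-1}(x_n)+C/n^2
\]
on $\mathcal E$. Summing yields the third entry of the minimum mentioned after Theorem~\ref{th:rates}.

\subsection{Proof of Theorem~\ref{th:rates}}

Part (a) follows from Theorem~\ref{th:main} and Lemma~\ref{lem:bonus}(b). For the squared exponential kernel we use $\gamma_T=O((\log T)^{d+1})$~\cite[Theorem~5]{srinivas}.

For part (b), note that $d/(4\nu-4+d)=2\alpha-1$. The $j$th grid has $O(2^{j(2\alpha-1)})$ points. Summing Lemma~\ref{lem:bonus}(c) over $j\le\log_2T$ gives $\Gamma_T=O(T^{2\alpha-1}\log T)$.

It remains to bound $u_n$. Let $h$ be the spacing of $Z_n$ and $m=\lceil\nu\rceil$. Fix $x\in D$ and a unit vector $v$. The point $x$ lies in a cube of side $mh$ containing $(m+1)^d$ grid points $z$. Differentiate the tensor Lagrange interpolation formula on this cube. This gives weights $w_z$ with $\sum_z|w_z|\le C/h$ such that $\sum_zw_zF(z)=v^{\mathsf T}\nabla F(x)$ for every polynomial $F$ of degree at most $m$. The Mat\'ern spectral density is at most $C\|\omega\|^{-2\nu-d}$, so
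\[
\Var\big(v^{\mathsf T}\nabla U(x)\,\big|\,U(Z_n)\big)\le C\int|e(\omega)|^2\|\omega\|^{-2\nu-d}\,d\omega,
\qquad e(\omega)=\mathrm i\,v^{\mathsf T}\omega-\sum_zw_z\mathrm e^{\mathrm i\omega^{\mathsf T}(z-x)} .
\]
For $h\|\omega\|\le1$, Taylor's theorem gives $|e(\omega)|\le Ch^m\|\omega\|^{m+1}$. For $h\|\omega\|>1$, we have $|e(\omega)|\le C\|\omega\|$. As $1<\nu<m+1$, each region contributes $O(h^{2\nu-2})$.

Integrating along the segment from $x$ to $x'$ and applying Minkowski's inequality, we get $u_n^2\le Ch^{2\nu-2}\le Cn^{\alpha-1}$. Since $\beta_T=O(\log T)$, both $\sqrt{\beta_T(1+T\Gamma_T)}$ and $\sum_{n\le T}\beta_nu_n^2$ are $O(T^\alpha\log T)$. \qed

\section{Proof of Corollary~\ref{cor:prox}}\label{ap:prox}

Assumption~\ref{as:solver} was used only to pass from~\eqref{eq:test} to~\eqref{eq:step}. We prove~\eqref{eq:step} on $\mathcal E\cap\mathcal C_\kappa$. Let
\[
\tilde V(x)=V_n(z_n)+\nabla V_n(z_n)^{\mathsf T}(x-z_n)-\tfrac L2\|x-z_n\|^2 .
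\]
Assumption~\ref{as:V} gives $V_n(x)-\frac L2\|x-z_n\|^2\le\tilde V(x)\le V_n(x)$. Since $x_n$ maximizes $\tilde V+\hat U_n$, it follows that $\varphi_n(w)-\varphi_n(x_n)\le\frac L2\|w-z_n\|^2$ for all $w\in D$.

Take $s=\kappa/(2L)$ and $w=[z_n+s(x_n^*-z_n)]_n$. Concavity of $f_n$ gives $g_n(w)\le(1-s)g_n(z_n)+C/n^2$. Strong concavity gives $\frac\kappa2\|x_n^*-z_n\|^2\le g_n(z_n)$, and hence $\frac L2\|w-z_n\|^2\le\frac s2g_n(z_n)+C/n^2$. Inserting these bounds in~\eqref{eq:test} proves~\eqref{eq:step} with $\eta=1-s/2$. \qed

\section{Proof of Theorem~\ref{th:pers}}\label{ap:pers}

(a) Clearly $Q_T\le P_T$. Let $W=V_n-V_{n-1}$, and let $D$ contain the ball of radius $r_0$ around a point $x_0$. For $x\in D$ and $s\in(0,1]$, the ball of radius $sr_0$ around $x'=x+s(x_0-x)$ lies in $D$. Since $\nabla W$ is $2L$-Lipschitz, Taylor's theorem gives $sr_0\|\nabla W(x')\|\le2\Delta_n+Ls^2r_0^2$. Hence $\|\nabla W(x)\|\le C(\Delta_n/s+s)$. If $\Delta_n\le1$, optimizing over $s$ gives $\rho^\circ(n-1,n)^2\le C\Delta_n$. If $\Delta_n>1$, the same follows from $\|\nabla W\|\le2D_g$.

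(b) The rounds with $\rho_n\ge s$ are pairwise at distance at least $s$. By Assumption~\ref{as:V} and the Arzel\`a--Ascoli theorem, the family $\{\nabla V_n\}$ is totally bounded in the uniform norm. So there are finitely many such rounds for each $s>0$. Thus $\rho_n\to0$ and $Q_T=o(T)$. The claim on $R_T$ follows from the last sentence of Theorem~\ref{th:main} and Lemma~\ref{lem:bonus}(b).

(c) The same separation and a volume comparison in $\R^p$ show that the $j$th largest of $\rho_2,\dots,\rho_T$ is at most $Cj^{-1/p}$. Sum the squares. \qed

\section{Proof of Theorems~\ref{th:lowQ} and~\ref{th:lowT}}\label{ap:low}

\subsection{Preliminaries}

Fix a smooth $B:\R^d\to\R$, supported in $\{\|x\|<2\}$, that equals the first coordinate of $x$ on $\{\|x\|\le1\}$. Let $\cG_t$ be the set of $u\in C^2(D)$ with $\|\nabla u\|\le t$ and $\|\nabla^2u\|_{\rm op}\le t$ on $D$. By (G3), $p_0:=\Pr\{U\in\cG_{1/8}\}>0$.

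Let $f(x)=-\frac12\|x-\bar x\|^2+u(x)$, with $\bar x\in[\frac13,\frac23]^d$ and $u\in\cG_{1/4}$. The eigenvalues of its Hessian lie in $[-\frac54,-\frac34]$. At its maximizer $x^*$, the condition $\nabla f(x^*)^{\mathsf T}(\bar x-x^*)\le0$ gives $\|x^*-\bar x\|\le\frac14$. So $x^*$ is interior, $\bar x=x^*-\nabla u(x^*)$, and
\begin{equation}\label{eq:quad}
f(x^*)-f(x)\ge\tfrac38\|x-x^*\|^2,\qquad
\tfrac34\|x-x^*\|\le\|\nabla f(x)\|\le\tfrac54\|x-x^*\| .
\end{equation}
We also use the elementary fact that a variable $X\in[0,1]$ with $\E X\ge t$ satisfies
\begin{equation}\label{eq:rev}
\Pr\{X\ge t/2\}\ge t/2 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:lowQ}}

Let $H$ be the maximum in the statement. We may assume $H>0$. Let $s\le1$ attain it, and put $\mathcal S=\{n:\rho_n\ge s\}$. The $j$th largest $\rho_n^2$ is at most $H/j$, so $Q_T\le H(1+\log T)$. This is the second inequality.

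\emph{Construction.} Put $N=N_s+1$ and $\ell_i=s\epsilon^{i-1}$, with $\epsilon\le1/5$ chosen below. Define the random function
\[
W(x)=A\sum_{i=1}^N\ell_i^2\sum_{v\in d^{-1/2}\mathbf Z^d}\xi_{i,v}\,B(x/\ell_i-v),
\]
with independent $\xi_{i,v}$ uniform on $[-1,1]$. At each level $i$ the supports have bounded overlap. So we can choose $A=A(d,N)>0$, independently of $\epsilon$ and $s$, such that $\|\nabla W\|\le s/16$ and $\|\nabla^2W\|_{\rm op}\le1/8$ always. Set $\epsilon=\min\{1/5,A/(14N)\}$.

Let $W_n$, $n\in\mathcal S$, be independent copies of $W$, independent of everything else. With $\bar x$ the center of $D$, put
\[
V_m(x)=-\tfrac12\|x-\bar x\|^2+\sum_{n\in\mathcal S}\big(1-2\rho(m,n)/s\big)_+W_n(x).
\]
The rounds of $\mathcal S$ are pairwise at distance at least $s$, so at most one coefficient is nonzero for each $m$. Thus Assumption~\ref{as:V} holds, and $\rho^\circ(m,m')\le2\cdot\frac{2\rho(m,m')}{s}\cdot\frac s{16}\le\rho(m,m')$. For $n\in\mathcal S$, the perturbation in $V_n$ is exactly $W_n$, and no earlier $V_m$ involves $W_n$. If $U\in\cG_{1/8}$, then $\mathcal C_{1/2}$ occurs and~\eqref{eq:quad} applies to every $f_m$.

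\emph{One round.} Fix $n\in\mathcal S$. Condition on $U\in\cG_{1/8}$, on the policy's randomness, and on everything before round $n$. Then $W_n$ retains its law. Let $w_1,\dots,w_{N_s}$ be the query points and $w_N=x_n$. Let each query also reveal the coefficients of all bumps whose support contains it. These determine the answer, and the unrevealed coefficients remain independent and uniform.

Suppose that $i$ is the first index with $\|w_i-x_n^*\|\le5\ell_{i+1}$. For $j<i$ we have $\|w_j-x_n^*\|>5\ell_i$. Together with~\eqref{eq:quad}, this implies
\begin{equation}\label{eq:lucky}
\|w_i-w_j\|>4\ell_i\ \text{ for all }j<i,\qquad\text{and}\qquad|\partial_1f_n(w_i)|\le7\epsilon\ell_i .
\end{equation}
We bound the probability of~\eqref{eq:lucky}. The point $w_i$ and the first condition are determined by the first $i-1$ queries. Choose a lattice point $v$ with $\|w_i/\ell_i-v\|\le1/2$. Under the first condition, $\xi_{i,v}$ has not been revealed. Given all other coefficients as well, $\partial_1f_n(w_i)$ equals $A\ell_i\xi_{i,v}$ plus a constant. The second condition therefore has probability at most $7\epsilon/A\le1/(2N)$.

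Summing over $i\le N$, with probability at least $1/2$ no such index exists. In that case $\|x_n-x_n^*\|>5\ell_{N+1}$, and~\eqref{eq:quad} gives $r_n\ge\epsilon^{2N}s^2$.

\emph{Conclusion.} Apply~\eqref{eq:rev} to the fraction of rounds in $\mathcal S$ with $r_n\ge\epsilon^{2N}s^2$. With probability at least $p_0/4$, we have $U\in\cG_{1/8}$ and $R_T\ge\epsilon^{2N}H/4$. By averaging, some fixed realization of the $W_n$ has the same property. \qed

\subsection{Proof of Theorem~\ref{th:lowT}}

We use a two-point comparison under the prior, as Scarlett~\cite{scarlett} did in the static case. Here the perturbation nearly vanishes at the current maximizer, so its location depends on $U$.

\emph{Construction.} Put $h=T^{-1/(4\nu-4+d)}$ and $\epsilon=c_0h^{\nu-1}/\sqrt{\log T}$, with $c_0$ small. Choose $J\asymp h^{-d}=T^{2\alpha-1}$ points $\bar x_1,\dots,\bar x_J\in[\frac13,\frac23]^d$, pairwise at least $10h$ apart. Phase $j$ consists of $N=\lfloor T/J\rfloor$ consecutive rounds with $V_n(x)=-\frac12\|x-\bar x_j\|^2$. Any remaining rounds repeat the last function and are ignored. For large $T$,
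\[
P_T=O(J),\qquad JN\ge T/2,\qquad N\epsilon^4\le C,\qquad T\epsilon^2=c_0^2\,T^\alpha/\log T .
\]

Let $\mathcal W$ be a maximal $\epsilon$-separated subset of $D$, so that $|\mathcal W|\le CT^d$ for large $T$. For $w\in\mathcal W$ put $\psi_w(x)=\epsilon hB((x-w)/h)$. Since $\nu>2$, we have $\epsilon/h\to0$, and so $\psi_w\in\cG_{1/8}$ for large $T$.

The Mat\'ern norm on $\R^d$ is equivalent to the Sobolev norm of order $\nu+d/2$, and restriction to $D$ does not increase it. Scaling gives $\|\psi_w\|_\cH\le C\epsilon h^{1-\nu}$. Choose $c_0$ so that $\|\psi_w\|_\cH^2\le1/((2d+2)\log T)$. By a union bound, the event
\[
\mathcal F=\big\{U\in\cG_{1/8}\ \text{ and }\ \langle U,\psi_w\rangle\le1\text{ for all }w\in\mathcal W\big\}
\]
has probability at least $p_0/2$ for large $T$.

For $u\in\cG_{1/4}$, let $x^j(u)$ be the maximizer in phase $j$ when $U=u$. Since $\bar x_j=x^j-\nabla u(x^j)$, these maximizers are pairwise at least $8h$ apart. Let $R^j(u)$ be the regret under $u$ accumulated over the rounds $n\le JN$ that lie in phase $j$ or satisfy $\|x_n-x^j(u)\|\le3h$. Each round is counted for at most two values of $j$, so $\sum_jR^j(U)\le2R_T$ when $U\in\cG_{1/4}$. Write $\Pr_u$ for the law of the interaction when $U=u$, and set
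\[
p_j(u)=\Pr_u\{R^j(u)\le N\epsilon^2/100\}.
\]

\emph{Two nearby utilities.} Fix $j$ and $u\in\cG_{1/8}$. Let $w=w_j(u)$ be the nearest point of $\mathcal W$ to $x^j(u)$, with ties broken in a fixed order. Then $\|w-x^j(u)\|\le\epsilon$. Put $u'=u+\psi_w\in\cG_{1/4}$. Under $u'$, the gradient of the phase-$j$ objective at $x^j(u)$ has norm $\epsilon$. By~\eqref{eq:quad},
\begin{equation}\label{eq:move}
\tfrac45\epsilon\le\|x^j(u')-x^j(u)\|\le\tfrac43\epsilon .
\end{equation}
In every round of phase $j$, the regrets under $u$ and $u'$ thus add up to at least $\frac38\cdot\frac12(\frac45\epsilon)^2=\frac3{25}\epsilon^2$. Let $\mathcal A$ be the set of trajectories with $R^j(u)\le N\epsilon^2/100$. On $\mathcal A$ we have $R^j(u')>N\epsilon^2/100$.

The two utilities are hard to distinguish on $\mathcal A$. Indeed, $|\psi_w(x)|\le C\epsilon\|x-w\|$. If $\psi_w(x_n)\ne0$, then $\|x_n-w\|\le2h$, so round $n$ is counted in $R^j(u)$. Write $r_n$ for its regret under $u$. If $n$ lies in phase $j$, then $\|x_n-w\|^2\le2\epsilon^2+6r_n$. If it lies in another phase, then $x_n$ is at least $5h$ from the maximizer of that phase, so $\|x_n-w\|^2\le4h^2\le r_n$. Hence, on $\mathcal A$,
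\[
\mathcal I:=\sigma^{-2}\sum_{n\le JN}\psi_w(x_n)^2\le C\epsilon^2\big(N\epsilon^2+R^j(u)\big)\le C .
\]
For the first $JN$ rounds, the likelihood ratio $d\Pr_{u'}/d\Pr_u$ is $\mathcal L=\exp(Y-\mathcal I/2)$, where $Y=\sigma^{-2}\sum_n\psi_w(x_n)(y_n-u(x_n))$. The variable $\exp(-Y-\mathcal I/2)=\mathcal L^{-1}e^{-\mathcal I}$ is the likelihood ratio for $u-\psi_w$, so it has mean $1$ under $\Pr_u$. By Cauchy--Schwarz,
\[
\Pr_u(\mathcal A)^2\le\E_u[\mathcal L\one_{\mathcal A}]\,\E_u[\mathcal L^{-1}\one_{\mathcal A}]\le e^C\,\Pr_{u'}(\mathcal A).
\]
We have shown that
\begin{equation}\label{eq:two}
1-p_j(u+\psi_{w_j(u)})\ge c\,p_j(u)^2\qquad\text{for all }u\in\cG_{1/8}.
\end{equation}

\emph{Averaging over the prior.} Let $m_j=\E[(1-p_j(U))\one\{U\in\cG_{1/4}\}]$, and define
\[
F_w(u)=(1-p_j(u))\,\one\{u\in\cG_{1/4},\ \|x^j(u)-w\|\le3\epsilon\}.
\]
A ball of radius $3\epsilon$ contains at most $7^d$ points of $\mathcal W$, so $\sum_w\E F_w(U)\le7^dm_j$. On the other hand, (G2), \eqref{eq:move} and~\eqref{eq:two} give
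\[
\E F_w(U)\ge e^{-2}\,\E\big[F_w(U+\psi_w)\one_{\mathcal F}\one\{w_j(U)=w\}\big]
\ge c\,\E\big[p_j(U)^2\one_{\mathcal F}\one\{w_j(U)=w\}\big].
\]
Sum over $w$ and use $p^2\ge1-2(1-p)$. This yields $7^dm_j\ge c\,(p_0/2-2m_j)$. Hence $m_j\ge c_1$, where $c_1>0$ does not depend on $j$, $T$ or the policy.

Finally, let $X$ be the fraction of phases with $R^j(U)>N\epsilon^2/100$ if $U\in\cG_{1/4}$, and let $X=0$ otherwise. Then $\E X\ge c_1$. By~\eqref{eq:rev}, $X\ge c_1/2$ with probability at least $c_1/2$. On that event $\mathcal C_{1/2}$ occurs, and
\[
R_T\ge\frac12\sum_jR^j(U)\ge\frac{c_1JN\epsilon^2}{400}\ge\frac{c\,T^\alpha}{\log T}.
\]
This proves the theorem. \qed

\end{document}
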